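# On Exceeding the Finite Element Order of Convergence in FFT-Based Kernel Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

FFT-based kernel density estimation begins by accumulating $N$ observations in $M=1/\delta$ counters. Natarajan ([10]) analyzed finite element rules in which each observation updates $w=1,2$ or $3$ counters, and found an integrated mean square discretization error of order $\delta^{2w}/N$. No rule that updates $w$ consecutive grid points has a larger exponent. We show that other rules do, with the same numbers of counters and updates. For data in a bounded interval, a fixed bandwidth, and a kernel with rapidly decreasing Fourier transform, we obtain the exponents $6.23$ for $w=3$, $8.06$ for $w=4$, and $8(w-1)/3$ for every fixed $w\ge5$. The counters are attached to combinations of kernel derivatives and are addressed by the digits of the observation. Conversely, we prove that no linear rule with real weights improves the exponent for $w=1$ or $2$. Among such rules, the finite element exponent is therefore optimal exactly when $w\le2$.

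## 1 Introduction

The FFT algorithm of Silverman ([11]) and of Jones and Lotwick ([7], [8]) computes a kernel density estimate from a binned version of the sample. Its cost depends on the number of counters that are stored and on the number that each observation updates. This paper asks how accurate the result can be when these two numbers are given.

Let $X_1,\dots,X_N$ be *i.i.d.* with a density $g$ that vanishes outside a bounded interval, which we take to be $[0,1)$. Write

$$g_N(x)=\frac1{Nh}\sum_{n=1}^N K\Big(\frac{x-X_n}{h}\Big),\qquad \gamma_N(s)=\frac1N\sum_{n=1}^N e^{isX_n},\qquad \gamma(s)=Ee^{isX_1}.$$

The Fourier transform of $g_N$ is $\widetilde K(hs)\gamma_N(s)$, where $\widetilde K(s)=(2\pi)^{-1/2}\int e^{isx}K(x)dx$. We assume throughout that $K$ is real and integrable, that $\int K=1$, and that $s^k\widetilde K(s)$ is bounded for every $k\ge0$. The Gaussian kernel qualifies.

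A discretization replaces $\gamma_N$ by an approximation $\gamma_N^*$, and hence $g_N$ by $g_N^*$. The integrated mean square discretization error (I.M.S.D.E.) of the $r$'th derivative is

$$\mathcal M^{(r)}=E\int|g_N^{(r)}-g_N^{*(r)}|^2dx=E\|\gamma_N-\gamma_N^*\|^2,\qquad \|F\|^2=\int s^{2r}|\widetilde K(hs)|^2|F(s)|^2ds. \tag{1}$$

Put $\mathcal A_j=\int s^{2j}|\widetilde K(hs)|^2ds$. The main result of Natarajan ([10], Lemma 3.5) states that, as the grid spacing $\delta$ tends to zero, $\mathcal M^{(r)}$ is asymptotic to

$$\frac{\delta^2\mathcal A_{1+r}}{12N},\qquad \frac{\delta^4\mathcal A_{2+r}}{720N},\qquad \frac{2\delta^6\mathcal A_{3+r}}{945N} \tag{2}$$

for piecewise constant, bias-corrected linear, and quadratic elements. These use $w=1,2,3$ updates per observation.

Hall and Wand ([6]) analyze general binning rules, including rules of higher order. In interpolation theory, Blu, Thévenaz and Unser ([4]) characterize the basis functions of maximal order for a given support and optimize the error constant among them. The windows of the nonuniform FFT converge exponentially as $w$ grows (see Barnett [2]). All of these constructions update consecutive grid points. For fixed $w$, such rules cannot improve on the order $\delta^{2w}$, whatever weights and bias correction they use (Theorem 4.2).

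We construct rules with at most $1/\delta$ counters and $w$ updates whose error is $O(\delta^{2p_w})$, where

$$p_3=\frac{8\log17}{\log1445}=3.115\ldots,\qquad p_4=\frac{15\log 51}{\log(17\cdot51^3)}=4.031\ldots,\qquad p_w=\frac{4(w-1)}3\quad(w\ge5). \tag{3}$$

Thus $p_w>w$ for every $w\ge3$, and the excess grows linearly with $w$. In particular, the third exponent in (2) can be improved. We also prove that the first two cannot. We know of no earlier rule with an exponent above $2w$.

Several ingredients are borrowed. The rule for $w\ge5$ uses the classical apolar pairing of binary forms and the Dickson polynomials. Its addressing scheme is a projective image of the familiar grid example for the Szemerédi–Trotter theorem ([12]); compare the sum-difference examples of Tao ([13]). Bhargava, Ghosh, Kumar and Mohapatra ([3]) use the related idea of evaluating a polynomial through a curve that meets a small table many times. The rules for $w=3,4$ combine Abel's interpolation series ([1]) with digit sets of the kind used for the arithmetic Kakeya problem by Katz and Tao ([9]) and by Green and Ruzsa ([5]).

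The parameters $h$, $r$ and $w$ are fixed throughout. Constants may depend on them and on $K$, but never on $\delta$ or $N$.

## 2 Discretization and Computational Details

A *rule of width $w$ with $M$ counters* consists of real Borel weight functions $\phi_1,\dots,\phi_M$, at most $w$ of which are nonzero at any point, and complex functions $u_1,\dots,u_M$ with $\|u_k\|<\infty$, called symbols. These are chosen before the sample is seen. The rule computes

$$\gamma_N^*(s)=\sum_{k=1}^M\xi_ku_k(s),\qquad \xi_k=\frac1N\sum_{n=1}^N\phi_k(X_n). \tag{4}$$

We write $\delta=1/M$. The finite element rules have $u_k(s)=\beta(s)e^{isx_k}$, where $x_k$ is a grid point and $\beta$ is a bias correction factor.

Both rules below divide the line into cells whose length $\ell$ is much larger than $\delta$. Each cell has many counters, and the choice of counters that an observation updates records its position to an accuracy finer than $\delta$.

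### The rule for $w\ge5$

Put $\nu=w-1$. Define a bilinear pairing between polynomials in $x$ and polynomials in $z$, both of degree at most $2\nu$, by

$$\langle x^l,z^l\rangle=\binom{2\nu}{l}^{-1},\qquad \langle x^l,z^n\rangle=0\quad(l\neq n).$$

Then $\langle f,(1+cz)^{2\nu}\rangle=f(c)$, and differentiation in $c$ gives

$$\Big\langle f,\binom{2\nu}{l}z^l(1+cz)^{2\nu-l}\Big\rangle=\frac{f^{(l)}(c)}{l!}. \tag{5}$$

For real $a$ and $v$, set

$$\Lambda_{a,v}f=\langle f,(1+2az+vz^2)^\nu\rangle .$$

Let $m$ be the largest integer with $m^3w(w+1)/2\le M$. We assume that $M$ is large enough for $m\ge2\nu$, and put $\ell=m^{-2}$. The counters are indexed by the integer triples $(\kappa,j,k)$ with

$$0\le\kappa<m^2,\qquad 0\le j\le\nu,\qquad 0\le k\le(j+1)(m-1).$$

There are at most $M$ of them. Their symbols are

$$u_{\kappa jk}(s)=e^{is\ell\kappa}\,\Lambda_{a_j,v_{jk}}T_s,\qquad a_j=\frac{jm}{m-j},\quad v_{jk}=\frac{2k}{m-j},\quad T_s(x)=\sum_{l=0}^{2\nu}\frac{(is\ell x)^l}{l!}. \tag{6}$$

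Given a real number $b$, let $D_0=1$. For $n\ge1$, let $D_n$ be the Dickson polynomial of degree $n$, defined by $D_n(y+b/y)=y^n+(b/y)^n$. Its coefficients are polynomials in $b$. Starting from zero counters, each observation $X$ is processed as follows.

1. Write $X=\ell(\kappa+x)$, with $\kappa$ an integer and $0\le x<1$. Extract two digits $d_1,d_2\in\{0,\dots,m-1\}$, so that
$$x=c+\rho,\qquad c=\frac{d_1}m+\frac{d_2}{m^2},\qquad 0\le\rho<\ell .$$
Put $b=c^2+2d_2/m$.

2. Find $\omega_0,\dots,\omega_\nu$ from the polynomial identity in $t$
$$\sum_{j=0}^\nu\omega_j\,(t+2a_j-2c)^\nu=\sum_{l=0}^\nu\binom{2\nu}{l}\rho^lD_{\nu-l}(t). \tag{7}$$

3. For $j=0,\dots,\nu$, add $\omega_j/N$ to the counter $(\kappa,\ j,\ jd_1+d_2)$.

In powers of $t-2c$, equation (7) is a Vandermonde system whose matrix does not depend on $X$. The $a_j$ lie in $[0,2\nu]$ and are at least $1$ apart. Hence the weights exist, are bounded uniformly in $m$, and are polynomials of bounded degree in $c,b,\rho$. Each observation therefore costs $O(1)$ operations.

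After the data have been read, we have

$$\gamma_N^*(s)=\sum_{l=0}^{2\nu}\frac{(is\ell)^l}{l!}\sum_\kappa e^{is\ell\kappa}\Big[\sum_{j,k}\xi_{\kappa jk}\,\Lambda_{a_j,v_{jk}}(x^l)\Big].$$

The brackets take $O(M)$ operations in all. On the usual frequency grid, the sums over $\kappa$ are $2\nu+1$ FFTs of length $O(1/\ell)$.

### The rules for $w=3$ and $w=4$

These rules use an odd base $q$ and a function $\tau$ on the digits $|d|\le(q-1)/2$, such that

$$d-j\tau(d)\ \text{ takes at most }\mu\text{ values, for each } j=1,\dots,w. \tag{8}$$

For $w=3$, take $q=17$. If $d=3d'+d''$ with $d',d''\in\{0,1,2\}$, put $\tau(d)=d'+d''$ and $\tau(-d)=-\tau(d)$. For $d\ge0$, the three quantities in (8) are $2d'$, $d'-d''$ and $-2d''$. Hence (8) holds with $\mu=5$.

For $w=4$, take $q=51$, and call the preceding function $\tau_3$. If $d=d'+17d''$ with $|d'|\le8$ and $|d''|\le1$, put $\tau(d)=\tau_3(d')+17d''/4$. For $j\le3$ there are at most $15$ values in (8). For $j=4$ the value does not depend on $d''$. Hence (8) holds with $\mu=17$.

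Let $L$ be the largest integer with $2w(\mu q^{w-1})^L\le M$, and put $\ell=q^{-(w-1)L}$. Each observation $X$ is processed as follows.

1. Write $X=\ell(\kappa+x)$, with $\kappa$ an integer and $-\frac12\le x<\frac12$. Extract $L$ digits, so that
$$x=c+\rho,\qquad c=\sum_{l=1}^Ld_lq^{-l},\qquad|\rho|\le\tfrac12q^{-L}.$$

2. Put $t=\sum_{l=1}^L\tau(d_l)q^{-l}$ and $y_j=c-(w-j)t$.

3. For $j=0,\dots,w-1$, add $G_j(x-y_0)/N$ to the counter $(\kappa,j,y_j)$. Here $G_0=1$ and $G_j(y)=y(y-jt)^{j-1}/j!$ are the Abel polynomials.

The counter $(\kappa,j,y)$ has the symbol $(is\ell)^je^{is\ell(\kappa+y)}$. By (8), each $y_j$ takes at most $\mu^L$ values. At most $2/\ell$ cells meet $[0,1)$, so there are at most $M$ counters.

The number $t$ and the addresses within a cell depend only on $c$, and can be tabulated for its $q^L\le M$ values. One FFT of length $O(1/\ell)$ is needed for each pair $(j,y)$. Thus, apart from precomputation that is independent of the data, both constructions take $O(N+M\log M)$ operations.

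## 3 Analysis of Discretization Errors

The relative error made on one observation is

$$\Delta(s,X)=e^{-isX}\sum_k\phi_k(X)u_k(s)-1 .$$

For both rules it depends on $X$ only through the local coordinate $x$, so we regard it as a function of period $\ell$ in $X$. We begin with the identity behind the first rule.

**Lemma 3.1** *In the rule for $w\ge5$, let $v_j$ be the value of $v_{jk}$ at $k=jd_1+d_2$. For every polynomial $f$ of degree at most $2\nu$,*

$$\sum_{j=0}^\nu\omega_j\Lambda_{a_j,v_j}f-f(x)=\sum_{n=\nu+1}^{2\nu}\big(b^{n-\nu}\rho^{2\nu-n}-\rho^n\big)\frac{f^{(n)}(c)}{n!}. \tag{9}$$

*Proof.* The points $(a_j,v_j)$ lie on a line of slope $2c$, because

$$2ca_j+\frac{2d_2}m=\frac{2}{m-j}\Big(jd_1+\frac{jd_2}m+\frac{(m-j)d_2}{m}\Big)=v_j .$$

Since $2d_2/m=b-c^2$, it follows that

$$1+2a_jz+v_jz^2=(1+cz)^2+2(a_j-c)z(1+cz)+bz^2 .$$

Put $Z=z(1+cz)$ and $y=(1+cz)/z$. The right side is then $Z\,(y+b/y+2a_j-2c)$.

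Substitute $t=y+b/y$ in (7) and multiply by $Z^\nu$. Using $Z^\nu y^{\nu-l}=z^l(1+cz)^{2\nu-l}$, we obtain

$$\sum_{j}\omega_j(1+2a_jz+v_jz^2)^\nu=\sum_{l=0}^{\nu}\binom{2\nu}l\rho^lz^l(1+cz)^{2\nu-l}+\sum_{l=0}^{\nu-1}\binom{2\nu}l\rho^lb^{\nu-l}z^{2\nu-l}(1+cz)^{l}.$$

Pair this with $f$, apply (5), and set $n=2\nu-l$ in the last sum. The result is

$$\sum_j\omega_j\Lambda_{a_j,v_j}f=\sum_{l=0}^\nu\rho^l\frac{f^{(l)}(c)}{l!}+\sum_{n=\nu+1}^{2\nu}b^{n-\nu}\rho^{2\nu-n}\frac{f^{(n)}(c)}{n!}.$$

Subtracting the Taylor expansion of $f(x)=f(c+\rho)$ gives (9). ∎

For $f=T_s$, the $n$'th derivative is of size $\ell^n$, while its coefficient in (9) is $O(\ell^{2\nu-n})$. Every term is therefore $O(\ell^{2\nu})$, although only $\nu+1$ counters were updated. The next lemma makes this precise.

**Lemma 3.2** *In the rule for $w\ge5$, put $\theta=\rho/\ell$. Uniformly in $s$ and $X$,*

$$\Delta(s,X)=\ell^{2\nu}\Phi(s;\theta,b)+O\big(\ell^{2\nu+1}(1+|s|)^{2\nu+1}\big),\qquad \Phi(s;\theta,b)=\sum_{n=\nu+1}^{2\nu}b^{n-\nu}\theta^{2\nu-n}\frac{(is)^n}{n!}. \tag{10}$$

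*Proof.* By (6),

$$\Delta=e^{-is\ell x}\Big[\sum_j\omega_j\Lambda_{a_j,v_j}T_s-T_s(x)\Big]+e^{-is\ell x}\big[T_s(x)-e^{is\ell x}\big].$$

The second term is at most $|s\ell|^{2\nu+1}$ in modulus. To the first we apply (9), noting that $0\le b<3$, $0\le\theta<1$, and

$$T_s^{(n)}(c)=(is\ell)^n+O\big(\ell^{n+1}(1+|s|)^{2\nu}\big).$$

The terms containing $\rho^n$ are $O(\ell^{2\nu+2}(1+|s|)^{2\nu})$, since $n\ge\nu+1$. The others give $\ell^{2\nu}\Phi$ with the stated remainder. Finally, $e^{-is\ell x}$ has modulus one and differs from $1$ by at most $\ell|s|$. ∎

**Lemma 3.3** *In the rules for $w=3,4$, we have $|\Delta(s,X)|\le C\ell^{w+1}(1+|s|)^{w+1}$.*

*Proof.* For $j\ge1$, we have $G_j(0)=0$ and $G_j'(y)=G_{j-1}(y-t)$. Hence $G_j^{(n)}(nt)$ is $1$ for $n=j$ and $0$ otherwise. Since $y_j=y_0+jt$, this yields Abel's identity

$$T(x)=\sum_{j=0}^wG_j(x-y_0)\,T^{(j)}(y_j)$$

for polynomials $T$ of degree at most $w$. The rule omits the last term. As $x-y_0-wt=\rho$, the coefficient of that term is

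$$G_w(x-y_0)=\frac{(x-y_0)\rho^{w-1}}{w!}=O(q^{-(w-1)L})=O(\ell).$$

Let $T$ be the Taylor polynomial of degree $w$ of $f(y)=e^{is\ell y}$ at $0$. The omitted term is then $O(\ell|s\ell|^w)$. All nodes and weights are bounded uniformly in $L$, and on bounded sets $(f-T)^{(j)}=O(|s\ell|^{w+1})$ for $j\le w$. Therefore

$$|\Delta|=\Big|\sum_{j<w}G_j(x-y_0)f^{(j)}(y_j)-f(x)\Big|\le C\big(\ell|s\ell|^w+|s\ell|^{w+1}\big).\qquad∎$$

Both rules thus satisfy

$$|\Delta(s,X)|\le C\eta\,(1+|s|)^{k_0}, \tag{11}$$

with $(\eta,k_0)=(\ell^{2\nu},2\nu+1)$ for $w\ge5$, and $(\eta,k_0)=(\ell^{w+1},w+1)$ for $w=3,4$.

To obtain the factor $1/N$ of (2), we correct the bias as in [10]. Let $\bar\Delta(s)$ be the average of $\Delta(s,\cdot)$ over one period, and let $I=\{s:|s|\le\ell^{-1/(2k_0)}\}$. For small $\ell$, (11) gives $|\bar\Delta|\le\frac12$ on $I$. The *corrected rule* multiplies every symbol by

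$$\beta(s)=\frac1{1+\bar\Delta(s)}\quad(s\in I),\qquad\beta(s)=0\quad(s\notin I).$$

This factor depends neither on the data nor on $g$.

**Lemma 3.4** *If $g\in L^2$, the corrected rule satisfies*

$$\mathcal M^{(r)}=\frac1N\int_Is^{2r}|\widetilde K(hs)|^2|\beta(s)|^2\,E|\Delta(s,X_1)-\bar\Delta(s)|^2ds+\eta^2R, \tag{12}$$

*where, for every $k$ and uniformly in $N$,*

$$0\le R\le C\int_{|s|\ge\pi/\ell}|\gamma(s)|^2ds+C_k\ell^k .$$

*Proof.* Outside $I$ we have $|\gamma_N-\gamma_N^*|\le1$. By the decay of $\widetilde K$, this region contributes less than any fixed power of $\ell$ to (1).

On $I$, the difference $\gamma_N^*-\gamma_N$ is the average of $N$ independent copies of

$$Y=\beta(s)e^{isX_1}\big(\Delta(s,X_1)-\bar\Delta(s)\big).$$

Its mean square is $N^{-1}E|Y|^2+(1-N^{-1})|EY|^2$, and the first term gives the integral in (12).

For the second term, expand $\Delta-\bar\Delta=\sum_{n\ne0}\Delta_n(s)e^{2\pi inX/\ell}$. The series converges in $L^2[0,1]$, so

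$$EY=\beta(s)\sum_{n\neq0}\Delta_n(s)\,\gamma(s+2\pi n/\ell).$$

The Cauchy–Schwarz inequality, Parseval's identity and (11) now give

$$|EY|^2\le C\eta^2(1+|s|)^{2k_0}\sum_{n\ne0}|\gamma(s+2\pi n/\ell)|^2 .$$

The function $s^{2r}|\widetilde K(hs)|^2(1+|s|)^{2k_0}$ is bounded. The sets $I+2\pi n/\ell$, $n\neq0$, are disjoint and lie in $\{|s|\ge\pi/\ell\}$. Integration over $I$ completes the proof. ∎

These estimates combine into our main result.

**Theorem 3.5** *Let $w\ge3$, and let $p_w>w$ be given by (3). For all sufficiently large $M=1/\delta$, the rules of Section 2 have width $w$, use at most $M$ counters, and have the following properties.*

1. *Without correction, for every sample in $[0,1)$,*
$$\int|g_N^{(r)}-g_N^{*(r)}|^2dx\le C\delta^{2p_w}.$$

2. *With correction, if $g\in L^2$,*
$$\mathcal M^{(r)}\le C\delta^{2p_w}\Big(\frac1N+o(1)\Big)\qquad(\delta\to0).$$
*The constant $C$ does not depend on $g$, and the term $o(1)$ does not depend on $N$. If $g\in C^\infty(\mathbb R)$, that term is $O(\delta^k)$ for every $k$.*

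3. *With correction, if $w\ge5$, $g\in L^2$ and $N$ is fixed,*
$$\mathcal M^{(r)}\sim\frac{\mathcal B_{w,r}}N\Big(\frac{w(w+1)}2\,\delta\Big)^{8(w-1)/3}\qquad(\delta\to0).$$
*Here, with $U_1,U_2,U_3$ independent and uniform on $[0,1]$,*
$$\mathcal B_{w,r}=\int s^{2r}|\widetilde K(hs)|^2\,\operatorname{Var}\Phi(s;U_3,U_1^2+2U_2)\,ds>0 .$$

*Proof.* For $w\ge5$, we have $\eta=m^{-4\nu}$ and $m^{-3}\sim w(w+1)\delta/2$. For $w=3,4$, we have $\eta=q^{-(w^2-1)L}$, and $M$ is within a constant factor of $(\mu q^{w-1})^L$. In each case $\eta$ is within a constant factor of $\delta^{p_w}$.

Part 1 now follows from (1) and (11), since $|\gamma_N-\gamma_N^*|\le\sup_X|\Delta(s,X)|$.

Part 2 follows from (11) and Lemma 3.4. Indeed, $\gamma\in L^2$, $\gamma$ decreases rapidly when $g\in C^\infty(\mathbb R)$, and $\ell$ is comparable to a positive power of $\delta$.

For part 3, suppose first that $X$ is uniform on a cell. Then $d_1,d_2,\theta$ are independent and uniform on their ranges. Hence $(\theta,b)$ converges in law to $(U_3,U_1^2+2U_2)$ as $m\to\infty$. The same limit holds when $X$ has density $g$, because the cell averages of $g$ converge to $g$ in $L^1$. By Lemma 3.2, for each $s$,

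$$\eta^{-2}E|\Delta-\bar\Delta|^2\to\operatorname{Var}\Phi,\qquad\beta(s)\to1 .$$

The bound (11) permits dominated convergence in (12), and $R\to0$. This gives the asymptotic formula. The variance is a nonnegative polynomial in $s$. It is not identically zero, since the leading coefficient of $\Phi$ is a nonconstant random variable. Hence $\mathcal B_{w,r}>0$. ∎

The variance in part 3 is even in $s$, so $\mathcal B_{w,r}$ is a linear combination of $\mathcal A_{w+r},\dots,\mathcal A_{2w-2+r}$. Also, (11) holds for each observation separately. Part 1 therefore extends to sums with bounded coefficients on the observations, such as those in the projection pursuit gradients of [10].

## 4 Lower Bounds for General Discretizations

We now consider an arbitrary rule (4) and an arbitrary density $g$ on $[0,1)$. The weights and symbols may be tuned to $g$, $K$, $h$ and $N$, so every bias correction factor is covered. In this section $c$ and $C$ denote positive constants that may also depend on $g$, but not on the rule. For a polynomial $P$, let $|P|_2$ be the Euclidean norm of its coefficients.

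**Lemma 4.1** *There are $c_0,C_0>0$ with the following property. Given a rule of width $w$ with finite error, put $\epsilon=C_0(N\mathcal M^{(r)})^{1/2}$. Then there are a set $S\subset[0,1]$ of Lebesgue measure at least $c_0$, and real linear functionals $\lambda_1,\dots,\lambda_M$ on the real polynomials of degree at most $w$, such that*

$$|P(X)|\le\epsilon|P|_2$$

*whenever $X\in S$ and $\lambda_kP=0$ for all $k$ with $\phi_k(X)\ne0$.*

*Proof.* Let $e_X(s)=e^{isX}-\sum_k\phi_k(X)u_k(s)$. By independence,

$$\mathcal M^{(r)}=N^{-1}E\|e_{X_1}\|^2+(1-N^{-1})\|Ee_{X_1}\|^2 .$$

Hence $\|e_{X_1}\|^2\le2N\mathcal M^{(r)}$ with probability at least $\frac12$.

Choose a smooth function $\chi\ge0$, not identically zero, supported in a compact interval on which $s^r\widetilde K(hs)\neq0$. Define

$$\psi(X)=\int\cos(sX)\chi(s)ds,\qquad\lambda_kP=\operatorname{Re}\int u_k(s)\,P\Big(i\frac d{ds}\Big)\chi(s)\,ds .$$

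Integration by parts and the Cauchy–Schwarz inequality give

$$\Big|\psi(X)P(X)-\sum_k\phi_k(X)\lambda_kP\Big|=\Big|\operatorname{Re}\int e_X(s)\,P\Big(i\frac d{ds}\Big)\chi(s)\,ds\Big|\le C\|e_X\|\,|P|_2 .$$

The function $\psi$ is entire and $\psi(0)>0$, so it has finitely many zeros in $[0,1]$. For suitable constants, the event that $|\psi(X_1)|\ge c$ and $g(X_1)\le C$ therefore has probability at least $\frac34$.

Let $S$ be the set on which these two inequalities and $\|e_X\|^2\le2N\mathcal M^{(r)}$ all hold. It has probability at least $\frac14$, and hence measure at least $1/(4C)$. The conclusion follows. ∎

We also need two elementary inequalities. For a nonzero polynomial $P$ of degree at most $w$, let $Z(P)$ consist of the points $\zeta^*$ of $[0,1]$ nearest to its complex roots $\zeta$. Put $Z(P)=\{0\}$ if $P$ is constant. For $y\in[0,1]$ and $D=\operatorname{dist}(y,Z(P))$,

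$$|P(y)|\ge c|P|_2D^w,\qquad D\,|P'(y)|\le w|P(y)|. \tag{13}$$

To see this, note that $|y-\zeta|\ge|y-\zeta^*|$, which gives the second inequality. For the first, write

$$P(y)=A\prod_\zeta\frac{y-\zeta}{\max(1,|\zeta|)}.$$

Then $|P|_2\le2^w|A|$. Each factor has modulus at least $|y-\zeta^*|/2$, as one checks separately for $|\zeta|\le2$ and $|\zeta|>2$. Since $D\le1$, the inequality follows.

**Theorem 4.2** *Suppose that there are $Q$ sets of at most $w$ counters each, such that every observation updates only the counters in one of these sets. Then*

$$\mathcal M^{(r)}\ge\frac{c}{N\,Q^{2w}} .$$

*In particular, $\mathcal M^{(r)}\ge c\delta^{2w}/N$ for rules that update $w$ consecutive counters, and $\mathcal M^{(r)}\ge c\delta^{2w^2}/N$ for all rules of width $w$.*

*Proof.* For each of the $Q$ sets, choose a polynomial $P$ of degree at most $w$, with $|P|_2=1$, that is annihilated by the corresponding functionals $\lambda_k$. By Lemma 4.1, the sets $\{|P|\le\epsilon\}$ cover $S$. By (13), each meets $[0,1]$ in measure at most $C\epsilon^{1/w}$. Hence $c_0\le CQ\epsilon^{1/w}$, which is the first claim. The other two follow with $Q\le M$ and $Q\le M^w$. ∎

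This settles the case $w=1$. The case $w=2$ requires a closer count of the pairs of counters that can be useful.

**Theorem 4.3** *Every rule of width $2$ with $M\ge2$ counters satisfies*

$$\mathcal M^{(r)}\ge\frac{c\,\delta^4}{N\log^2(1/\delta)} .$$

*Proof.* Apply Lemma 4.1. We must show that $\epsilon\ge c/(M^2\log M)$. Any zero functional may be replaced by a nonzero one without affecting the conclusion of that lemma. We then scale each $\lambda_k$ so that the polynomial

$$q_k(y)=\lambda_k\big((x-y)^2\big),$$

with $\lambda_k$ acting in the variable $x$, has $|q_k|_2=1$. Let $D_k(X)=\operatorname{dist}(X,Z(q_k))$.

For each pair $(k,l)$, fix a polynomial $P_{kl}$ of degree at most $2$ and norm one that is annihilated by $\lambda_k$ and $\lambda_l$. To each $X\in S$ assign a pair that contains its counters. With $P=P_{kl}$ for that pair, we have $|P(X)|\le\epsilon$. Put $\sigma(X)=|P'(X)|$. We first show that

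$$D_k(X),\ D_l(X)\le C_1\big(\sqrt\epsilon+\sigma(X)\big). \tag{14}$$

Write $P(x)=P(X)+P'(X)(x-X)+A(x-X)^2$ and apply $\lambda_k$. This gives

$$0=P(X)\lambda_k(1)-\tfrac12P'(X)q_k'(X)+Aq_k(X),\qquad|\lambda_k(1)|\le1 .$$

If $D=D_k(X)>0$, then (13) yields $|A|\le C\epsilon/D^2+\sigma/D$. On the other hand, $1=|P|_2\le C(\epsilon+\sigma+|A|)$. As $D\le1$, we obtain $1\le C(\epsilon/D^2+\sigma/D)$. The same argument applies to $l$, and (14) follows.

Next let $n(X,t)$ be the number of indices $k$ with $D_k(X)\le t$. The sets $Z(q_k)$ have at most $2M$ points in all, counted with multiplicity. Apply the weak-type Hardy–Littlewood inequality to their counting measure. It gives a constant $C_2$ such that

$$n(X,t)\le C_2Mt\quad\text{for all }t>0, \tag{15}$$

except on a set of measure at most $c_0/2$. Let $S'$ be the part of $S$ on which (15) holds, so that $S'$ has measure at least $c_0/2$.

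For $X\in S'$, (14) and (15) imply $\sqrt\epsilon+\sigma(X)\ge1/(C_1C_2M)$. If $\sqrt\epsilon\ge1/(2C_1C_2M)$, we are done. Otherwise, throughout $S'$,

$$\sqrt\epsilon<\frac1{2C_1C_2M}\le\sigma(X)\le C .$$

The values of $\sigma$ then fall into $O(\log M)$ dyadic ranges $[t,2t)$.

Fix one range, and cut $[0,1]$ into $O(1/t)$ intervals of length at most $t$. Consider an interval that contains a point $X_0\in S'$. By (14), the points of $S'$ in this interval with $\sigma\in[t,2t)$ use only indices $k$ with $D_k(X_0)\le(4C_1+1)t$. By (15), they use $O(M^2t^2)$ pairs.

For each pair, the set $\{|P_{kl}|\le\epsilon,\ |P_{kl}'|\ge t\}$ has measure at most $4\epsilon/t$, since $P_{kl}$ has at most two monotone pieces. The chosen range therefore accounts for measure at most

$$C\cdot\frac1t\cdot M^2t^2\cdot\frac\epsilon t=CM^2\epsilon .$$

Summing over the ranges gives $c_0/2\le CM^2\epsilon\log M$. ∎

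## 5 Summary Remarks

Fix $g$ and $N$, and let $p^*(w)$ be the supremum of those $p$ for which rules of width $w$ with $1/\delta$ counters achieve $\mathcal M^{(r)}=O(\delta^{2p})$. Theorems 3.5, 4.2 and 4.3 give

$$p^*(1)=1,\qquad p^*(2)=2,\qquad w<p_w\le p^*(w)\le w^2\quad(w\ge3).$$

The piecewise constant and piecewise linear elements thus have the best possible exponents. The piecewise quadratic element does not, and neither does any wider rule on consecutive grid points. For large $w$, the exponent can be raised by a factor that tends to $4/3$.

These results are asymptotic in $\delta$. The constants of the new rules are large, and we make no claim that they outperform finite elements at the grid sizes in common use. We have not determined $p^*(w)$ for any $w\ge3$, nor whether it grows faster than linearly, nor whether the logarithm in Theorem 4.3 can be removed.
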